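# Maximum-Entropy Solutions of the Multiparametric Polymatroid Intersection Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujishige and Nagano showed that, when one polymatroid shrinks and another grows by strong maps along a single parameter, maximum common subbases can be chosen with unimodal coordinates. Their choice depends on the whole sequence. We give one rule for all such sequences at once, and hence for any number of parameters: take the maximum common subbase of largest entropy. On $n$ elements, its total $\ell_1$-variation along every such sequence is $O(\nu\log^3 n)$, where $\nu$ is the optimal value for the initial shrinking polymatroid and the final growing one. For matroids the bound is $O(\nu\log^2 n\log(2n/\nu))$. The solutions are exactly optimal but in general fractional. A factor $\log n$ is necessary already for two parameters, and deterministic integral rules require a factor of order $n$. As a special case we obtain history-independent maximum fractional bipartite matchings with polylogarithmic amortized change under one-sided vertex arrivals or departures.

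## 1 Introduction

A central question in the theory of principal partitions is whether the optimal solutions of a parameterized problem can be chosen coherently. The lexicographically optimal base [7] and the universal pair of bases [15] give such choices for linearly parameterized polymatroid intersection. Following work on parametric flows [10], Iwata, Murota, and Shigeno [12] identified strong maps as a suitable framework for nonlinear parameterizations. Fujishige and Nagano [9] then proved a structure theorem in this framework: along one parameter, optimal solutions can be written as the componentwise minimum of a nonincreasing base and a nondecreasing base.

That theorem relies on the parameter set being a chain. With two parameters, even a source-sink monotone minimum cut problem can have exponentially many distinct minimum cuts [2], and we shall see that monotone bases of the above kind need not exist. One parameter value can now be reached along many increasing paths, and a single solution has to suit all of them. Online algorithms for matching [4] and matroid intersection [5] keep exact solutions with few changes, but their output depends on the path taken.

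This paper shows that the most familiar tie-breaking rule works for all paths simultaneously. For polymatroid rank functions $\rho$ and $\sigma$ on $n$ elements, let $\xi(\rho,\sigma)$ be the maximum common subbase of largest entropy. We prove that for all strong-map sequences $\rho_0\to\cdots\to\rho_q$ and $\sigma_0\leftarrow\cdots\leftarrow\sigma_q$,

$$\sum_{i=1}^q\|\xi(\rho_i,\sigma_i)-\xi(\rho_{i-1},\sigma_{i-1})\|_1=O(\nu\log^3 n),$$

where $\nu$ is the optimal value for $(\rho_0,\sigma_q)$. The functions may take arbitrary real values, and the bound does not depend on $q$. For comparison, [9] gives $2\nu$ for one sequence known in advance. Our bound concerns the sum over all coordinates, and $\xi$ may be fractional even for matroids. To our knowledge, no polylogarithmic bound has been published for an exact rule that depends only on the current instance, even for fractional bipartite matching.

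Section 2 collects facts on polymatroids and introduces a regularized dual problem. Section 3 formulates the multiparametric problem, compares it with earlier ones, and gives lower bounds. The main theorem is stated and proved in Section 4.

## 2 Preliminaries

Standard facts on submodular functions used without proof can be found in [8].

### 2.1 Basic Definitions

Let $V=\{1,\dots,n\}$ with $n\ge2$. A *polymatroid rank function* is a nondecreasing submodular function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. We write $y(X)=\sum_{v\in X}y(v)$ and

$$\mathbf P(f)=\{y\in\mathbb R^V: y(X)\le f(X)\ (X\subseteq V)\},\qquad \mathbf B(f)=\{y\in\mathbf P(f):y(V)=f(V)\}.$$

The members of these sets are *subbases* and *bases*. Bases are nonnegative. The componentwise minimum is denoted by $\wedge$ and the positive part by $(\cdot)^+$.

For $a\in\mathbb R_+^V$ put $\{a>\theta\}=\{v:a(v)>\theta\}$. The greedy algorithm [6] gives

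$$\hat f(a):=\max\{\langle a,y\rangle:y\in\mathbf P(f)\}=\int_0^\infty f(\{a>\theta\})\,d\theta. \tag{1}$$

Outside $\mathbb R^V_+$ the support function $\hat f$ equals $+\infty$.

**Lemma 1** *If $y$ attains the maximum in (1), then $y(\{a>\theta\})=f(\{a>\theta\})$ for all $\theta\ge0$, and $y(v)\ge0$ whenever $a(v)>0$.*

PROOF: The function $\theta\mapsto f(\{a>\theta\})-y(\{a>\theta\})$ is nonnegative and right-continuous, and its integral is zero. Hence it vanishes. For $v\in X=\{a>0\}$ we get $y(v)\ge f(X)-f(X\setminus\{v\})\ge0$. □

We write $f\to f'$, or $f'\leftarrow f$, and speak of a *strong map* if

$$f(Y)-f(X)\ge f'(Y)-f'(X)\qquad(X\subseteq Y\subseteq V).$$

A *basis-frame* [9] is a probability distribution $T$ on the total orders of $V$. It assigns to $f$ the base $T(f)$ obtained by averaging the greedy bases of these orders. Each coordinate of a greedy base is a marginal value of $f$, which gives the following fact.

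**Lemma 2** ([9, 12]) *If $f\to f'$, then $T(f)\ge T(f')$ for every basis-frame $T$.*

For $y\in\mathbf P(f)$ define $f[y](X)=\min\{f(Y)-y(Y):Y\supseteq X\}$. This is a polymatroid rank function, and $y+\mathbf B(f[y])\subseteq\mathbf B(f)$.

**Lemma 3** *If $f\to f'$ and $y\le y'\in\mathbf P(f')$, then $f[y]\to f'[y']$.*

PROOF: Put $g=f-y$ and $g'=f'-y'$, and let $X\subseteq Y$. Choose $A\supseteq Y$ attaining $f[y](Y)$ and $B\supseteq X$ attaining $f'[y'](X)$. Then

$$g(A)-g(A\cap B)\ge g'(A)-g'(A\cap B)\ge g'(A\cup B)-g'(B).$$

Since $A\cap B\supseteq X$ and $A\cup B\supseteq Y$, we obtain $f[y](Y)+f'[y'](X)\ge f[y](X)+f'[y'](Y)$. □

### 2.2 The polymatroid intersection problem

Let $\rho$ and $\sigma$ be polymatroid rank functions.

**Theorem 4** (Edmonds [6])

$$\nu(\rho,\sigma):=\max\{x(V):x\in\mathbf P(\rho)\cap\mathbf P(\sigma)\}=\min\{\rho(X)+\sigma(V\setminus X):X\subseteq V\}.$$

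A maximizer is called a *maximum common subbase*. It is nonnegative, because the positive part of a subbase is a subbase. Let

$$H(x)=\sum_{v\in V}x(v)(1-\ln x(v)),\qquad 0\ln0=0.$$

We define $\xi(\rho,\sigma)$ to be the unique maximum common subbase that maximizes $H$. Since $x(V)$ is constant on the optimal set, $\xi(t\rho,t\sigma)=t\,\xi(\rho,\sigma)$ for $t>0$.

We study $\xi$ through a regularized dual problem. For $L\ge1$ put $\delta=e^{-L}$ and $\eta=2Le^{-L}$. Let $(a,c)\in\mathbb R_+^V\times\mathbb R_+^V$ be the unique minimizer of the strongly convex function

$$F(a,c)=\hat\rho(a)+\hat\sigma(c)+\frac\delta2\left(\|a\|_2^2+\|c\|_2^2\right)+\sum_{v\in V}e^{L-a(v)-c(v)}, \tag{2}$$

and set

$$x(v)=e^{L-a(v)-c(v)},\qquad r=x-\delta a,\qquad s=x-\delta c. \tag{3}$$

**Lemma 5** *The following statements hold.*

(5.a) *We have $r\in\mathbf P(\rho)$ and $s\in\mathbf P(\sigma)$. For all $\theta\ge0$, $r(\{a>\theta\})=\rho(\{a>\theta\})$ and $s(\{c>\theta\})=\sigma(\{c>\theta\})$.*

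(5.b) *All coordinates of $a$ and $c$ lie in $[0,2L]$. Hence those of $x-r$ and $x-s$ lie in $[0,\eta]$.*

(5.c) *As $L\to\infty$, the vector $x$ converges to $\xi(\rho,\sigma)$.*

PROOF: The optimality conditions for (2) are $r\in\partial\hat\rho(a)$ and $s\in\partial\hat\sigma(c)$. Thus $r$ and $s$ attain the respective maxima in (1), and Lemma 1 gives (5.a).

If $a(v)>2L$, then $r(v)\ge0$ yields $\delta<\delta a(v)\le x(v)<e^{-L}=\delta$, a contradiction. The same argument applies to $c$, so (5.b) holds.

Write $\xi=\xi(\rho,\sigma)$. The concave function $y\mapsto Ly(V)+H(y)$ has gradient $a+c$ at $x$. Moreover $\langle a,\xi\rangle\le\langle a,r\rangle\le\langle a,x\rangle$, and likewise $\langle c,\xi\rangle\le\langle c,x\rangle$. Hence its value at $\xi$ is at most its value at $x$. Theorem 4 and (5.b) give $x(V)\le\xi(V)+n\eta$. Therefore

$$H(x)-H(\xi)\ge L(\xi(V)-x(V))\ge-Ln\eta.$$

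As $L\to\infty$, the vector $x$ stays bounded and $Ln\eta\to0$. It follows that $x(V)\to\xi(V)$ and $\liminf H(x)\ge H(\xi)$. Every limit point of $x$ is a common subbase by (5.a) and (5.b), so it equals $\xi$. □

## 3 The Multiparametric Polymatroid Intersection Problem

Consider pairs $(\rho_\tau,\sigma_\tau)$ of polymatroid rank functions indexed by a partially ordered set, for example $\mathbb R^d$, such that $\tau\le\tau'$ implies $\rho_\tau\to\rho_{\tau'}$ and $\sigma_\tau\leftarrow\sigma_{\tau'}$. Every increasing sequence of parameters gives a *monotone sequence*

$$\rho_0\to\rho_1\to\cdots\to\rho_q,\qquad\sigma_0\leftarrow\sigma_1\leftarrow\cdots\leftarrow\sigma_q. \tag{4}$$

We associate with (4) the numbers

$$\nu=\nu(\rho_0,\sigma_q),\qquad u=\max_{v\in V}\min\{\rho_0(\{v\}),\sigma_q(\{v\})\}, \tag{5}$$

which satisfy $u\le\nu\le nu$.

A *selection* assigns a maximum common subbase to each parameter value. If it assigns $x_0,\dots,x_q$ along (4), its *variation* there is $\sum_i\|x_i-x_{i-1}\|_1$. The problem is to find a selection whose variation along every monotone sequence is small compared with $\nu$. The hardest parameter set is the set of all pairs, ordered by strong maps. Earlier work bears on this problem as follows.

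**One parameter.** For discrete sequences, the theorem of Fujishige and Nagano reads as follows.

**Theorem 6** (Fujishige and Nagano [9, Theorem 10]) *For every sequence (4) there are basis-frames $T_1$ and $T_2$ such that $T_1(\rho_i)\wedge T_2(\sigma_i)$ is a maximum common subbase for each $i$.*

By Lemma 2, each coordinate of these solutions is unimodal in $i$. The solutions are bounded by $T_1(\rho_0)\wedge T_2(\sigma_q)$, which is a common subbase of $\rho_0$ and $\sigma_q$. Their variation is therefore at most $2\nu$.

**Lexicographically optimal bases.** If $\sigma\ge\rho$, the maximum common subbases are the bases of $\rho$, and $\xi(\rho,\sigma)$ is the lexicographically optimal base for uniform weights [7, 8]. Thus $\xi$ extends that base to pairs of polymatroids.

**Online problems with recourse.** Bernstein, Holm, and Rotenberg [4] maintain a maximum bipartite matching under $N$ arrivals on one side with $O(N\log^2N)$ changes. Buchbinder, Gupta, Hathcock, Karlin, and Sarkar [5] extend this to a fixed matroid and a partition matroid whose parts arrive online, with $N$ the final optimal value. Their solutions are integral. The bound in [4] holds even if the current matching is replaced by an adversary before each step, and in that form it is tight [3]. Such results provide a nearby successor for each optimal solution. They do not make successors reached along different paths agree. A selection must do so, a property known as *history independence* [16].

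**Entropy regularization.** Entropy has been used to obtain diverse [1], decrementally maintainable [13], and Lipschitz continuous [14] approximate matchings. In these works the regularization is paid for by a loss in the objective. Here entropy only breaks ties among exact optima.

The next proposition shows what cannot be expected of a selection.

**Proposition 7**

(7.a) *If $n$ is a power of two, there is a continuous two-parameter family in which every selection has variation at least $\log_2n$ along some monotone sequence with $\nu=1$.*

(7.b) *Every integer-valued selection on pairs of matroids has variation at least $2(n-1)$ along some monotone sequence with $\nu=1$.*

(7.c) *If both functions are allowed to grow by strong maps, then for odd $n$ there is a sequence of pairs of matroids whose unique optimal solutions have variation $(n+1)^2/4$.*

PROOF: For (7.a) and (7.b) fix $\rho(X)=\min\{|X|,1\}$.

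For $\tau\in\mathbb R^2$ let $\sigma_\tau$ be modular with

$$\sigma_\tau(\{v\})=\left(\min\{1,\ \tau_1+v+1,\ \tau_2-v+1\}\right)^+.$$

At $\tau=(-i,j)$ with $1\le i\le j\le n$, the optimal solutions are the probability vectors on $\{i,\dots,j\}$. Start with $V$ and repeatedly pass to a half of the current interval on which the selected vector has mass at most $1/2$. Each of the $\log_2n$ steps changes the vector by at least $1$. Reversing the sequence proves (7.a).

For $\sigma(X)=|X\cap S|$ with $S\ne\emptyset$, an integral selection picks one element of $S$. Start with $S=V$, delete the selected element $n-1$ times, and reverse the sequence. This proves (7.b).

For (7.c) let $V$ be the edge set of the path on vertices $1,\dots,2p$. Let $\rho_k(X)$ and $\sigma_k(X)$ count the odd and the even vertices in $\{p-k+1,\dots,p+k\}$ that are met by $X$, for $0\le k\le p$. The unique optimum is the perfect matching of this subpath. Consecutive matchings are disjoint, so the variation is $p^2$. □

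In particular, (7.a) with $n\ge8$ shows that Theorem 6 has no two-parameter version, even if basis-frames are replaced by arbitrary monotone choices of bases.

## 4 Structure Theorem

### 4.1 Main Result

**Theorem 8** *There is an absolute constant $C$ such that, for every monotone sequence (4) of polymatroid rank functions on $n\ge2$ elements with $\nu>0$,*

$$\sum_{i=1}^q\|\xi(\rho_i,\sigma_i)-\xi(\rho_{i-1},\sigma_{i-1})\|_1\le C\,\nu\left(2+\ln\frac{nu}{\nu}\right)\ln^2n, \tag{6}$$

*where $\nu$ and $u$ are defined by (5).*

Since $u\le\nu$, the right-hand side is $O(\nu\log^3n)$. For matroids $u=1$, and it is also $O(n\log^2n)$. If $\nu=0$, all the solutions are zero.

The theorem can be put in the form of a universal pair of bases. The pair is defined on all instances at once and is monotone up to the error in (6).

**Corollary 9** *One can assign to every pair $(\rho,\sigma)$ of polymatroid rank functions bases $R\in\mathbf B(\rho)$ and $S\in\mathbf B(\sigma)$ such that $R\wedge S$ is a maximum common subbase and, along every monotone sequence with $\nu>0$, each of*

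$$\sum_i\|(R_i-R_{i-1})^+\|_1,\qquad\sum_i\|(S_{i-1}-S_i)^+\|_1$$

*is at most the right-hand side of (6).*

PROOF: Fix any basis-frame $T$. With $\xi=\xi(\rho,\sigma)$, put $R=\xi+T(\rho[\xi])$ and $S=\xi+T(\sigma[\xi])$. Then $R\wedge S$ is a common subbase dominating $\xi$, so it equals $\xi$.

Consider two consecutive pairs, mark the later one by a prime, and put $y=\xi\wedge\xi'$. By Lemmas 2 and 3, $T(\rho[y])$ dominates both $T(\rho[\xi])$ and $T(\rho'[\xi'])$. Hence

$$R'-R\le(\xi'-y)+\big(T(\rho[y])-T(\rho[\xi])\big).$$

The right-hand side is nonnegative, and its coordinates sum to $(\xi'-y)(V)+(\xi-y)(V)=\|\xi'-\xi\|_1$. The argument for $S$ is symmetric. Now apply Theorem 8. □

**Corollary 10** *Let $G$ be a bipartite graph with sides $A$ and $B$, $n\ge2$ edges, and matching number $\mu$. For $A'\subseteq A$ and $B'\subseteq B$, let $\xi(A',B')$ be the maximum fractional matching of largest entropy in the induced subgraph, extended by zero. Put $\Gamma=C\mu(2+\ln(n/\mu))\ln^2n$.*

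(10.a) *Along any sequence in which $A'$ grows and $B'$ shrinks, or the reverse, the variation of $\xi(A',B')$ is at most $\Gamma$.*

(10.b) *If $A_k$ is a uniformly random $k$-subset of $A$ and $z$ is uniform in $A_k$, then*

$$\sum_{k=1}^{|A|}\mathbb E\,\|\xi(A_k,B)-\xi(A_k\setminus\{z\},B)\|_1\le\Gamma.$$

PROOF: Let $\rho(X)$ and $\sigma(X)$ count the vertices of $B'$ and $A'$ met by the edge set $X$. We have $\nu\le\mu$, and $u=1$ unless $\nu=0$. Since $\nu(2+\ln(n/\nu))$ increases on $(0,n]$, Theorem 8 gives (10.a). Inserting $A$ in uniformly random order gives (10.b). □

Thus the average sensitivity of this exact solution to deleting a vertex of $A_k$ (cf. [18]) is $O(\log^3n)$ when averaged over the sample size $k$.

We outline the proof of Theorem 8 before giving the details. The derivative of the vector $x$ in (3) is an electrical flow whose potentials are the speeds of the dual variables. We decompose it into paths, which essentially all end where a dual variable vanishes. After negligible arcs are discarded, the relative drops of speed along a path sum to $O(\log n)$. This is a counterpart of the exponential growth argument in [4]. Hence a long path contains many arcs on which the speed is almost constant. We charge those arcs to the movement of the dual variables, which the strong maps control.

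### 4.2 Variation of optimal solutions

By homogeneity we assume $u=1$, so that $1\le\nu\le n$. Put

$$\lambda=2+\ln(n/\nu),\qquad\text{so that}\quad\lambda\ge2\quad\text{and}\quad ne^{-\lambda}\le\nu.$$

By Theorem 4, fix $Z\subseteq V$ with $\nu=\rho_0(Z)+\sigma_q(V\setminus Z)$.

Interpolate (4) linearly to obtain $\rho_\tau$ and $\sigma_\tau$ for $\tau\in K=[0,q]$. These are polymatroid rank functions, and the strong-map relations are preserved. Take $L$ so large that $n^4\eta\le1$. Let $a_\tau,c_\tau,x_\tau,r_\tau,s_\tau$ be given by (2) and (3), and put $b_\tau(v)=L-c_\tau(v)$. By Lemma 5,

$$x_\tau(v)=e^{b_\tau(v)-a_\tau(v)}\le1+\eta\le2. \tag{7}$$

We often omit $\tau$. The setting is symmetric under reversing $\tau$ and exchanging $(\rho,a,r,Z)$ with $(\sigma,c,s,V\setminus Z)$.

#### The derivative as a flow

**Lemma 11** *The vectors $a_\tau$, $c_\tau$, and $x_\tau$ are Lipschitz continuous in $\tau$.*

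PROOF: Let $z$ and $z'$ minimize $F_\tau$ and $F_{\tau'}$, where $\tau,\tau'\in[i-1,i]$. By (1), on the nonnegative orthant $F_\tau-F_{\tau'}$ is $\tau-\tau'$ times a fixed Lipschitz function. Strong convexity gives

$$\delta\|z-z'\|_2^2\le(F_\tau-F_{\tau'})(z')-(F_\tau-F_{\tau'})(z)\le M|\tau-\tau'|\,\|z-z'\|_2$$

with $M$ independent of $\tau$ and $\tau'$. The assertion for $x$ follows from (3). □

Call a noninteger $\tau\in K$ *regular* if $a$ and $b$ are differentiable at $\tau$, equal coordinates of $a_\tau$ have equal derivatives, and the same is true of $b_\tau$. Almost every $\tau$ is regular, since a zero at which a function has nonzero derivative is isolated. At a regular $\tau$ write $\alpha=\dot a$ and $\beta=\dot b$. Then

$$\dot x(v)=x(v)(\beta(v)-\alpha(v)). \tag{8}$$

We form a bipartite multigraph. Its *$\rho$-nodes* are the classes of elements with equal value of $a$, and its *$\sigma$-nodes* are the classes with equal value of $b$. Each $v\in V$ is an edge joining its two classes. The *height* of a node is the common value of $a$ or $b$, respectively, and its *speed* $\varphi(N)$ is the common value of $\alpha$ or $\beta$. The $\rho$-node of height $0$ and the $\sigma$-node of height $L$, if present, are *boundary nodes*. Their speed is zero, because $a,c\ge0$.

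Delete the edges with $\dot x(v)=0$. Direct every other edge from its faster end to its slower end, and let it carry the flow $|\dot x(v)|$. This flow is acyclic. By (8), the net inflow is $\dot x(N)$ at a $\rho$-node and $-\dot x(N)$ at a $\sigma$-node. The next lemma is a monotone sensitivity statement of the kind studied in [11, 17].

**Lemma 12** *The net inflow at a nonboundary node $N$ is at most $\delta|N|\varphi(N)$. All speeds are nonnegative, so $a_\tau$ and $b_\tau$ are nondecreasing.*

PROOF: A nonboundary $\rho$-node is a difference $Y\setminus X$ of two nested sets of the form $\{a>\theta\}$ with $\theta\ge0$. By (5.a), the nonnegative function $t\mapsto\rho_t(Y)-r_t(Y)$ vanishes at $\tau$. Hence $\dot r(Y)=\dot\rho(Y)$, and the same holds for $X$. The strong maps give

$$\dot r(N)=\dot\rho(Y)-\dot\rho(X)\le0.$$

Thus $\dot x(N)=\dot r(N)+\delta|N|\varphi(N)\le\delta|N|\varphi(N)$. At a nonboundary $\sigma$-node we similarly have $\dot s(N)\ge0$ and $-\dot x(N)=-\dot s(N)+\delta|N|\varphi(N)$.

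A node of minimum speed has nonnegative net inflow. If its speed were negative, it would be a nonboundary node, and the first assertion would be violated. □

#### The mass that crosses a level

Each coordinate of $a$ passes a given level at most once. Adding up the coordinates of $x$ at these times, we obtain a bound that is independent of the length of the sequence.

**Lemma 13** *For $\theta\ge0$ let $D=\{v\in Z:a_0(v)\le\theta\}$, and for $v\in D$ let $t_\theta(v)$ be the last $\tau\in K$ with $a_\tau(v)\le\theta$. Then*

$$\sum_{v\in D}x_{t_\theta(v)}(v)\le\rho_0(Z)+|Z|\eta. \tag{9}$$

*Moreover, for every Borel function $g:\mathbb R\to\mathbb R_+$,*

$$\int_K\Big(\sum_{v\in Z}x(v)g(a(v))\alpha(v)+\sum_{v\notin Z}x(v)g(b(v))\beta(v)\Big)d\tau\le2\nu\int_{\mathbb R}g. \tag{10}$$

PROOF: Let $t_1<\dots<t_k$ be the distinct values of $t_\theta$, and let $D_1,\dots,D_k$ be the corresponding partition of $D$. The set $X_j=\{a_{t_j}>\theta\}$ contains $D_1\cup\dots\cup D_{j-1}$ and is disjoint from $D_j$. Using (5.a), the relation $\rho_0\to\rho_{t_j}$, and submodularity in turn, we get

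$$\begin{aligned}r_{t_j}(D_j)&\le\rho_{t_j}(X_j\cup D_j)-\rho_{t_j}(X_j)\le\rho_0(X_j\cup D_j)-\rho_0(X_j)\\&\le\rho_0(D_1\cup\dots\cup D_j)-\rho_0(D_1\cup\dots\cup D_{j-1}).\end{aligned}$$

Summing over $j$ and using (5.b) proves (9).

Since $a_\tau(v)$ is Lipschitz and nondecreasing, a change of variables gives

$$\int_Kx(v)g(a(v))\alpha(v)\,d\tau=\int_{a_0(v)}^{a_q(v)}g(\theta)\,x_{t_\theta(v)}(v)\,d\theta\qquad(v\in Z).$$

So the first sum in (10) contributes at most $(\rho_0(Z)+|Z|\eta)\int g$. By symmetry, the second contributes at most $(\sigma_q(V\setminus Z)+|V\setminus Z|\eta)\int g$. Finally, $\nu+n\eta\le2\nu$. □

Let $J_0$ and $J_1$ be the sums of the positive parts of the net inflows over the boundary nodes and the nonboundary nodes, respectively. Put $J=J_0+J_1$.

**Lemma 14** *We have $\int_KJ_1\,d\tau\le2n\eta$ and $\int_KJ\,d\tau\le10\lambda\nu$.*

PROOF: Lemma 12 gives $J_1\le\delta\sum_v(\alpha(v)+\beta(v))$. The first bound follows from (5.b).

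The inflow at the boundary $\rho$-node is the sum of $\dot x(v)=x(v)\beta(v)$ over the elements with $a(v)=0$. We split its integral into three parts.

- For $v\in Z$, the set of times with $a_\tau(v)=0$ is empty or equals $[0,t_0(v)]$. By (9), these elements contribute at most $2\nu$.
- For $v\notin Z$ and $b(v)<-\lambda$, the integrand is $e^{b(v)}\beta(v)$. The contribution is at most $ne^{-\lambda}\le\nu$.
- In the remaining case, $v\notin Z$ and $b(v)\in[-\lambda,1]$ by (7). By (10), the contribution is at most $2\nu(\lambda+1)$.

The total is at most $(2\lambda+5)\nu\le\frac92\lambda\nu$. The boundary $\sigma$-node satisfies the same bound by symmetry. Since $2n\eta\le\lambda\nu$, the second assertion follows. □

#### Lengths of paths

Define

$$W=n^3,\qquad\kappa=n^{-14},\qquad\Lambda=31\ln n.$$

Note that $n\lambda\le W$ and $\lambda\le\Lambda$. For $h\in\mathbb R$ put

$$d(h)=\min\{|h|,|h-L|\},\qquad w(h)=4\Lambda^2+\min\{d(h),W\}.$$

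The function $w$ is $1$-Lipschitz. The *weight* of a node is the value of $w$ at its height. Boundary nodes have weight $4\Lambda^2$.

Fix a regular $\tau$. For an arc $v$, let $\bar w(v)$ be the larger of the weights of its ends, and put

$$m(v)=\max\{\alpha(v),\beta(v)\},\qquad\omega(v)=\frac{|\alpha(v)-\beta(v)|}{m(v)},\qquad\ell(v)=\max\{\lambda,|a(v)-b(v)|\}.$$

The tail of $v$ has speed $m(v)$ and its head has speed $(1-\omega(v))m(v)$. Also $0<\omega(v)\le1$ and $|\dot x(v)|=x(v)\omega(v)m(v)$.

We divide the arcs into four classes. An arc $v$ is

- *deep* if $d(a(v))\ge W$ and $d(b(v))\ge W$;
- *negligible* if it is not deep and $|\dot x(v)|\le\kappa\max\{m(v),J\}$;
- *steep* if it is neither deep nor negligible and $\omega(v)\ge2\Lambda\ell(v)/\bar w(v)$;
- *flat* otherwise.

The *charge* $\gamma(v)$ is $W$ for a negligible arc, $\ell(v)$ for a flat arc, and $0$ for every other element.

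No arc of an acyclic flow carries more than $J$. For a steep or flat arc we therefore have $\kappa m(v)<|\dot x(v)|\le J$ and $\kappa J<|\dot x(v)|\le2m(v)$. We also have $\kappa<x(v)\le2$. Consequently, for these arcs,

$$\frac{\kappa J}2<m(v)<\frac J\kappa,\qquad|a(v)-b(v)|\le14\ln n,\qquad\ell(v)\le\Lambda. \tag{11}$$

**Lemma 15** *At every regular $\tau$,*

$$\lambda\|\dot x\|_1\le12\Lambda^2J+3WJ_1+4\sum_v\gamma(v)|\dot x(v)|. \tag{12}$$

PROOF: Let $\Pi$ be a directed path with $|\Pi|$ arcs. Denote the largest weight of its nodes by $w^*$ and the weight of its last node by $w_{\rm end}$.

Let $v_1,\dots,v_k$ be its steep arcs, in order. Speeds decrease along $\Pi$, so $m(v_{j+1})\le e^{-\omega(v_j)}m(v_j)$. By (11) and $\omega(v_k)\le1$,

$$\sum_{j=1}^k\omega(v_j)\le1+\ln(2/\kappa^2)\le\Lambda.$$

The definition of a steep arc now gives

$$\sum_{j=1}^k\ell(v_j)\le w^*/2, \tag{13}$$

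which also holds when $k=0$.

The weight does not change across a deep arc. Across any other arc $v$ it changes by at most $\min\{\ell(v),W\}$. Following $\Pi$ from a node of weight $w^*$ to its end, we obtain $w^*\le w_{\rm end}+w^*/2+\gamma(\Pi)$, that is,

$$w^*\le2w_{\rm end}+2\gamma(\Pi). \tag{14}$$

Next we count arcs. By (13), there are at most $w^*/(2\lambda)$ steep arcs. There are at most $\gamma(\Pi)/\lambda$ flat or negligible arcs. If $\Pi$ has a deep arc, then $w^*\ge W\ge n\lambda$, so there are at most $w^*/\lambda$ deep arcs. Together with (14), this yields

$$\lambda|\Pi|\le\tfrac32w^*+\gamma(\Pi)\le3w_{\rm end}+4\gamma(\Pi). \tag{15}$$

Decompose the acyclic flow into paths from nodes with net outflow to nodes with net inflow. The paths ending at boundary nodes have total value $J_0$ and satisfy $w_{\rm end}=4\Lambda^2$. The others have total value $J_1$ and satisfy $w_{\rm end}\le4\Lambda^2+W$. Multiplying (15) by the value of $\Pi$ and summing proves (12). □

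#### The total charge

**Lemma 16** *We have*

$$\int_K\sum_v\gamma(v)|\dot x(v)|\,d\tau\le20\lambda\nu+10\Lambda^2\lambda^2\nu.$$

PROOF: We first treat the negligible arcs. Those with $|\dot x(v)|\le\kappa J$ contribute at most $nW\kappa J\le J$ at each time, and hence at most $10\lambda\nu$ in total.

Any other negligible arc satisfies

$$|\dot x(v)|\le\min\{\kappa,x(v)\}\,m(v)\le\sqrt{\kappa x(v)}\,(\alpha(v)+\beta(v)).$$

By (7), $\sqrt{x(v)}\le2e^{-|a(v)-b(v)|/2}$. Since $v$ is not deep, both $d(a(v))$ and $d(b(v))$ are at most $W+|a(v)-b(v)|$. Put $g_1(h)=e^{-(d(h)-W)^+/2}$. Then

$$|\dot x(v)|\le2\sqrt\kappa\,\big(g_1(a(v))\alpha(v)+g_1(b(v))\beta(v)\big).$$

We have $\int g_1\le4W+8\le5W$. As $a$ and $b$ are nondecreasing, these arcs contribute at most $nW\cdot2\sqrt\kappa\cdot10W=20\le10\lambda\nu$. The negligible arcs therefore contribute at most $20\lambda\nu$.

Now let $v$ be flat. By (11), $\omega(v)<2\Lambda^2/(4\Lambda^2)=1/2$, so $m(v)\le2\min\{\alpha(v),\beta(v)\}$. Hence

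$$\gamma(v)|\dot x(v)|=\ell(v)x(v)\omega(v)m(v)\le4\Lambda\,\ell(v)^2x(v)\,\frac{\min\{\alpha(v),\beta(v)\}}{\bar w(v)}. \tag{16}$$

If $\ell(v)>\lambda$, then $x(v)=e^{-\ell(v)}$ by (7). Since $t^2e^{-t}$ decreases for $t\ge2$, in all cases

$$\ell(v)^2x(v)\le\lambda^2\big(x(v)+e^{-\lambda}\big). \tag{17}$$

The arc $v$ is not deep, so (11) shows that the heights of both its ends satisfy $d(h)<W+14\ln n\le3W$. Let $g_2(h)=1/w(h)$ if $d(h)<3W$, and $g_2(h)=0$ otherwise. Then

$$\int g_2\le4\Big(\ln\Big(1+\frac W{4\Lambda^2}\Big)+2\Big)\le24\ln n.$$

The last factor in (16) is at most $g_2(a(v))\alpha(v)$ and also at most $g_2(b(v))\beta(v)$. We use the first bound for $v\in Z$ and the second for $v\notin Z$. Apply (10) to the term $x(v)$ in (17), and integrate the term $e^{-\lambda}$ directly. The flat arcs then contribute at most

$$4\Lambda\lambda^2\,(2\nu+ne^{-\lambda})\cdot24\ln n\le288\,\Lambda\lambda^2\nu\ln n\le10\Lambda^2\lambda^2\nu.\qquad\square$$

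PROOF OF THEOREM 8: Integrate (12) and apply Lemmas 14 and 16. Using $n^4\eta\le1\le\nu$, $\lambda\ge2$, and $\Lambda>21$, we obtain

$$\lambda\int_K\|\dot x\|_1\,d\tau\le120\Lambda^2\lambda\nu+6+80\lambda\nu+40\Lambda^2\lambda^2\nu\le101\Lambda^2\lambda^2\nu.$$

By Lemma 11, it follows that

$$\sum_{i=1}^q\|x_i-x_{i-1}\|_1\le101\Lambda^2\lambda\nu\le10^5\,\nu\lambda\ln^2n.$$

This bound does not depend on $L$. Letting $L\to\infty$ and applying (5.c) to each of the $q+1$ pairs gives (6) with $C=10^5$. □

## 5 Concluding Remarks

The exact monotone representation of Fujishige and Nagano is confined to one parameter. Its quantitative consequence, that optimal solutions can be chosen with small variation, holds for any number of parameters with a polylogarithmic loss. The same rule serves every family of polymatroids ordered by strong maps as in (4), and it needs no information beyond the current pair.

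We have not determined the best possible loss. By Proposition 7 and Theorem 8, it lies between $\log n$ and $\log^3n$ up to constant factors. Two further questions remain. One is whether some selection has polylogarithmic variation in each coordinate separately, relative to that coordinate's capacity. The other is whether a random choice among integral selections, made once and in advance, can achieve a bound like (6) in expectation.

## References

[1] S. Agrawal, M. Zadimoghaddam and V. Mirrokni: Proportional allocation: simple, distributed, and diverse matching with high entropy. *Proceedings of ICML*, 2018.

[2] M. Allman, V. Lo and S. T. McCormick: Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, **50** (2022), pp. 84–90.

[3] J. Baligács, B. Bosek, P. Putra, M. Sokołowski and A. Zych-Pawlewicz: A tight lower bound for malicious online bipartite matching with limited recourse budget. arXiv:2608.22524, 2026.

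[4] A. Bernstein, J. Holm and E. Rotenberg: Online bipartite matching with amortized $O(\log^2n)$ replacements. *Journal of the ACM*, **66** (2019); arXiv:1707.06063.

[5] N. Buchbinder, A. Gupta, D. Hathcock, A. R. Karlin and S. Sarkar: Maintaining matroid intersections online. *Proceedings of SODA*, 2024; arXiv:2309.10214.

[6] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69–87.

[7] S. Fujishige: Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, **5** (1980), pp. 186–196.

[8] S. Fujishige: *Submodular Functions and Optimization* (Second Edition). Elsevier, 2005.

[9] S. Fujishige and K. Nagano: A structure theory for the parametric submodular intersection problem. RIMS Preprint No. 1629, Kyoto University, 2008.

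[10] G. Gallo, M. D. Grigoriadis and R. E. Tarjan: A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, **18** (1989), pp. 30–55.

[11] F. Granot and A. F. Veinott, Jr.: Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, **10** (1985), pp. 471–497.

[12] S. Iwata, K. Murota and M. Shigeno: A fast parametric submodular intersection algorithm for strong map sequences. *Mathematics of Operations Research*, **22** (1997), pp. 803–813.

[13] A. Jambulapati, Y. Jin, A. Sidford and K. Tian: Regularized box-simplex games and dynamic decremental bipartite matching. *Proceedings of ICALP*, 2022.

[14] S. Kumabe and Y. Yoshida: Lipschitz continuous algorithms for graph problems. *Proceedings of FOCS*, 2023.

[15] M. Nakamura: Structural theorems for submodular functions, polymatroids and polymatroid intersections. *Graphs and Combinatorics*, **4** (1988), pp. 257–284.

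[16] M. Naor and V. Teague: Anti-persistence: history independent data structures. *Proceedings of STOC*, 2001.

[17] D. M. Topkis: Minimizing a submodular function on a lattice. *Operations Research*, **26** (1978), pp. 305–321.

[18] N. Varma and Y. Yoshida: Average sensitivity of graph algorithms. *Proceedings of SODA*, 2021.
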